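# Degree-Preserving Polyhedral Bases, Spheres, and Complementarity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the polyhedral bases of Tawarmalani [13], we ask which compact sets $C$ can be convexified by polynomials in the way that $\{0,1\}^n$ is convexified by multilinear functions. We require a linear extension of polynomials from $C$ to $\operatorname{conv}(C)$ that fixes affine functions, does not raise the degree, and produces functions whose convex envelopes are generated by $C$. We determine all compact sets with this property. Up to an affine map, they are the fibre products, over a convex base, of spheres and of complementarity sets in simplices. The squared radii are quadratic on the base, and the sizes of the simplices are affine. The property holds in every degree as soon as it holds in degree two.

The proof describes the covariance of every unbiased rounding of a convex body whose second moments are quadratic in the point being rounded. In particular, such a rounding with nonsingular covariance exists only on affine images of products of balls and simplices. We also determine the convex bodies that admit a nontrivial rounding of this kind, and the natural exponential families with bounded support and quadratic variance function.

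## 1. Introduction

Every polynomial agrees on $\{0,1\}^n$ with a multilinear polynomial of no larger degree, and the convex envelope of a multilinear polynomial over the cube is generated by the vertices. These two facts underlie the convexification of 0-1 programs by reformulation-linearization and by convex extensions [15]. Tawarmalani [13] traced the second fact to a *polyhedral basis*, a rule that writes each point of a convex hull as an average of points of the original set. He asked when such a rule can be polynomial. He constructed one for products of simplices and proved that none exists for $\{0,1,2\}$.

We answer this question for arbitrary compact sets, under the requirement that degrees be preserved, as they are on the cube. Theorem 5 shows that only two kinds of nonconvex constraint can occur: spherical constraints $|y|^2=R(u)$ and complementarity constraints $z_iz_k=0$. No smoothness or algebraic description of the set is assumed. Both are derived, to the extent needed, from the hypothesis on second moments.

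Earlier classifications concern special classes of bodies. Winter and Baumbach [16] classify the polytopes with polynomial barycentric coordinates of any degree. Aubrun, Müller-Hermes and Plávala [3] characterize products of simplices by the finite termination of an extendibility hierarchy. Rational coordinates exist on every polytope and are used for convexification in [14]. Closest to our work, Altomare, Cappelletti Montano, Leonessa and Raşa [2] study Markov operators that fix affine functions and preserve degrees. They show that, among *strictly convex* bodies, only ellipsoids carry a nontrivial one. We remove the assumption of strict convexity. The main difficulty is then posed by bodies with continuous families of faces, such as cones and spectrahedra.

The covariances that we obtain are familiar from polynomial diffusions on balls and simplices [9]. Divisibility of the covariance by a boundary equation is a standard tool in that subject, including the planar classification of reversible diffusions in [4]. Here the body is unknown and its dimension is arbitrary, but the rounding must be unbiased. We do not treat unbounded sets or bases that raise degrees.

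## 2. Degree-Preserving Function Basis

Throughout, $K\subseteq\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. The set $C$ is compact and $\operatorname{conv}(C)=K$. Full dimension is no restriction, since we may pass to the affine hull. A *quadratic* is a polynomial of degree at most two.

**Definition 1.** *A* rounding *of $K$ is a family $(\mu_x)_{x\in K}$ of probability measures on $K$ such that $\mu_x$ has mean $x$. It is a* basis *for $C$ if every $\mu_x$ is supported on $C$, and $\mu_x=\delta_x$ for $x\in C$.*

When $C$ is finite, the weights $\mu_x(\{v\})$ form a polyhedral basis, in the sense of [13], for the collection of points of $C$. For infinite $C$ we impose conditions on the moments
$$Tp(x)=\int p\,d\mu_x .$$

**Definition 2.** *A rounding is* degree-preserving *if, for every polynomial $p$, the function $Tp$ is a polynomial of degree at most $\deg p$. It is* quadratic *if this holds whenever $\deg p\le2$.*

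*Example 1.* Independent rounding is a degree-preserving basis for $\{0,1\}^n$, and $Tp$ is the multilinear extension of $p$. Barycentric coordinates give one for the vertices of a simplex, and $Tp$ is affine. The Poisson kernel gives one for the unit sphere, and $Tp$ is the harmonic extension of $p$. Products of these measures give degree-preserving bases for products of these sets.

The link with convexification is the lifting identity of [13, Theorem 2], which we take as a definition.

**Definition 3.** *A linear space $\mathcal V$ of polynomials that contains the affine functions* convexifies *$C$ if the following hold:*

*(a) every polynomial $p$ agrees on $C$ with a member of $\mathcal V$ of degree at most $\deg p$;*

*(b) for all $h_1,\dots,h_m\in\mathcal V$, the lifting $\phi(x)=(x,h_1(x),\dots,h_m(x))$ satisfies $\operatorname{conv}\phi(K)=\operatorname{conv}\phi(C)$.*

*The space convexifies $C$* in degree two *if (b) holds and (a) holds for quadratics.*

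**Theorem 1.** *If $C$ has a degree-preserving basis, then some space convexifies $C$. If some space convexifies $C$ in degree two, then $C$ has a quadratic basis.*

*Proof.* Given a basis, let $\mathcal V$ consist of the polynomials $Tp$. Since $Tp=p$ on $C$, condition (a) holds, and $\phi(x)=\int\phi\,d\mu_x$ for every lifting by members of $\mathcal V$. This gives (b).

For the second statement, (b) implies that each member of $\mathcal V$ attains its minimum and maximum over $K$ on $C$. A member that vanishes on $C$ is therefore zero. Hence each quadratic $p$ agrees on $C$ with a unique $\hat p\in\mathcal V$, and $\hat p$ is quadratic. The map $p\mapsto\hat p$ is linear and fixes affine functions. If $p\ge0$ on $C$, then $\hat p\ge0$ on $K$.

Let $p_1,\dots,p_s$ be a basis of the quadratics. By separation, $(\hat p_1(x),\dots,\hat p_s(x))$ lies in the convex hull of $(p_1,\dots,p_s)(C)$ for each $x\in K$. This gives a probability measure $\mu_x$ on $C$ with $\int p\,d\mu_x=\hat p(x)$ for every quadratic $p$. For $x\in C$, the choice $p=|\cdot-x|^2$ shows that $\mu_x=\delta_x$. ∎

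We construct bases by moving a point to the ends of a chord.

**Definition 4.** *A* split *of $K$ consists of a vector $e\neq0$ and a quadratic $q$ such that*
$$q(x+te)=q(x)+t\,\partial_eq(x)-t^2$$
*and, for every $x\in K$, we have $x+te\in K$ if and only if $q(x+te)\ge0$.*

**Lemma 1.** *Given a split, let $\mu_x$ be the measure with mean $x$ on the endpoints of $K\cap(x+\mathbb Re)$. This is a degree-preserving basis for $\{x\in K\mid q(x)=0\}$.*

*Proof.* The endpoints are the zeros of $q$ on the chord, so the family is a basis for that set. Write the random endpoint as $x+\tau e$. Then $\mathbb E\tau=0$ and $\tau^2=\tau\,\partial_eq(x)+q(x)$. The moments $M_k(x)=\mathbb E\tau^k$ satisfy
$$M_0=1,\qquad M_1=0,\qquad M_{k+2}=(\partial_eq)M_{k+1}+qM_k .$$
Thus $M_k$ is a polynomial of degree at most $k$. By Taylor's formula, $Tp=\sum_kM_k\,\partial_e^kp/k!$ has degree at most $\deg p$. ∎

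**Definition 5.** *Consider the following data:*

- *a convex body $B\subseteq\mathbb R^b$, which is a single point if $b=0$;*
- *quadratics $R_1,\dots,R_J$, positive on $\operatorname{int}B$, with each $\sqrt{R_j}$ concave on $B$;*
- *a graph $G$ whose connected components have node sets $I_1,\dots,I_M$, each of size at least two;*
- *affine functions $a_1,\dots,a_M$, positive on $\operatorname{int}B$.*

*We allow $J=0$ and $M=0$. With $y_j\in\mathbb R^{n_j}$, $n_j\geq1$, and one variable $z_i$ for each node, the* standard body *of these data is*
$$\Big\{(u,y,z)\;\Big|\;u\in B,\quad |y_j|^2\le R_j(u)\ \ \forall j,\quad z\ge0,\quad \sum_{i\in I_h}z_i=a_h(u)\ \ \forall h\Big\}.$$
*The* standard set *consists of the points of the standard body that satisfy*
$$|y_j|^2=R_j(u)\ \text{ for all } j,\qquad z_iz_k=0\ \text{ for all edges } ik \text{ of } G. \tag{1}$$

A standard body is a convex body in its affine hull. Its fibre over each $u$ is a product of balls and simplices.

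**Theorem 2.** *A standard set has the corresponding standard body as its convex hull, and it has a degree-preserving basis.*

*Proof.* A unit vector in the coordinates $y_j$, with $q=R_j(u)-|y_j|^2$, is a split of the standard body. So is $e_i-e_k$, with $q=z_iz_k$, for an edge $ik$. Apply Lemma 1 once for each $j$ and once for each edge, in any order. The composition is a degree-preserving rounding that fixes the points of the standard set.

Each step enforces one equation of (1). Later steps preserve it: they do not change $u$ or a vector $y_j$ already treated, and a coordinate $z_i=0$ stays zero because it is nonnegative with mean zero. The final point therefore lies in the standard set. ∎

The edge step is the move used in pivotal sampling [8] and pipage rounding [1]. Enforcing the constraints one at a time parallels the sequential convexification of Balas [5].

*Example 2.* Take $B=[-1,1]$ and $R_1=R_2=1-u^2$, with scalar $y_1,y_2$. The standard body is the intersection of two perpendicular circular cylinders, and the standard set is a pair of crossing ellipses. The body $\{u^2+y^2\le1,\ 0\le z\le2+u\}$, a cylinder cut by two nonparallel planes, is also standard. Neither body is a product of balls and simplices.

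## 3. Quadrics and Complementarity Sets

We now prove the converse of Theorem 2. Fix a quadratic rounding of $K$, which need not be a basis for any set. Let $\mathcal A$ be the space of affine functions on $\mathbb R^n$. For $\ell,m\in\mathcal A$, put
$$\Gamma(\ell,m)=T(\ell m)-\ell m .$$
This is a quadratic. Its value $\Gamma_x(\ell,m)$ at $x\in K$ is the covariance of $\ell$ and $m$ under $\mu_x$, so $\Gamma_x$ is positive semidefinite. Define
$$\mathcal N=\{\ell\in\mathcal A\mid\Gamma(\ell,m)=0\text{ for all }m\in\mathcal A\}.$$
A nonzero $\ell\in\mathcal A$ *supports* $K$ at $x\in K$ if $\ell\ge0$ on $K$ and $\ell(x)=0$.

**Lemma 2.** *(a) If $v$ is an extreme point of $K$, then $\Gamma_v=0$.*

*(b) If $\ell$ supports $K$ at $x$, and $m\in\mathcal A$ vanishes on $K\cap\{\ell=0\}$, then $\Gamma_x(m,\cdot)=0$.*

*(c) If $\ell\notin\mathcal N$, then $\Gamma(\ell,\ell)$ is not a sum of squares of affine functions, and it is positive on $\operatorname{int}K$.*

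*Proof.* The only probability measure on $K$ whose mean is the extreme point $v$ is $\delta_v$. This gives (a). In (b), the measure $\mu_x$ is supported on $K\cap\{\ell=0\}$.

For (c), suppose that $\Gamma(\ell,\ell)$ is a sum of squares of affine functions. By (a), each of these functions vanishes at all extreme points, and is therefore zero. Then $\Gamma(\ell,\ell)=0$, and the Cauchy–Schwarz inequality gives $\ell\in\mathcal N$. Finally, a quadratic that is nonnegative on $K$ and vanishes at an interior point is a sum of squares of affine functions. ∎

Choose a basis $1,u_1,\dots,u_b$ of $\mathcal N$, and put
$$B=u(K),\qquad \Sigma=\{x\in\partial K\mid u(x)\in\operatorname{int}B\}.$$
A function supporting $K$ at a point of $\Sigma$ is not in $\mathcal N$, since otherwise it would support $B$ at an interior point. Let $D$ be the determinant of $\Gamma$ on a complement of $\mathcal N$ in $\mathcal A$. By Lemma 2, the polynomial $D$ is positive on $\operatorname{int}K$ and zero on $\Sigma$.

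We use two standard facts. The common real zeros of two coprime polynomials form a set of dimension at most $n-2$. The same bound holds for the singular zeros of a squarefree polynomial. In particular, a polynomial that vanishes on a hypersurface patch contained in $\{f=0\}$, with $f$ irreducible, is divisible by $f$.

Call $x\in\Sigma$ *regular* if it has a connected neighborhood $S$ in $\Sigma$ with the following properties: $S$ is a real-analytic hypersurface, an irreducible factor $f$ of $D$ vanishes on $S$, and the Gauss map of $S$ has constant rank. The point is *flat* if this rank is zero, and *curved* otherwise. The supporting function at a regular point is unique up to a positive factor.

**Lemma 3.** *Regular points are dense in $\Sigma$. A point $x\in\mathbb R^n$ with $u(x)\in\operatorname{int}B$ belongs to $K$ if and only if $\ell(x)\ge0$ for every $\ell$ supporting $K$ at a regular point.*

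*Proof.* Let $F$ be the product of the distinct irreducible factors of $D$. The set $\Sigma$ is a topological manifold of dimension $n-1$, so the nonsingular zeros of $F$ are dense in it. Near such a zero, $\Sigma$ coincides with $\{F=0\}$ by invariance of domain, and only one factor of $F$ vanishes. The rank of the Gauss map is locally constant on a dense open subset. This proves the first statement.

Suppose that $u(x)\in\operatorname{int}B$ and $x\notin K$. Take $x^\circ\in\operatorname{int}K$. Some point $w=(1-\tau)x^\circ+\tau x$, with $0<\tau<1$, lies in $\Sigma$. Keeping $\tau$ fixed, perturb $x^\circ$ within $\operatorname{int}K$ so that $w$ is regular. The supporting function at $w$ is positive at $x^\circ$, and hence negative at $x$. ∎

The next result is the main step. It uses the classical fact that the fibres of a Gauss map are linear [10], which we prove in the form needed. It is similar in spirit to the characterization of quadrics by a vanishing cubic form [12], but does not rely on that result.

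**Theorem 3.** *At a curved regular point, the factor $f$ has degree two. There is a subspace $W\subseteq\mathcal A$, containing the supporting function at that point, such that $f$ is a quadratic form in members of $W$ and*
$$\Gamma(m,m')\in\mathbb Rf\qquad\text{for all }m\in W,\ m'\in\mathcal A .$$

*Proof.* Identify $\mathbb R^n$ with the hyperplane $\{x_0=1\}$ of $\mathbb R^{n+1}$. Affine functions become linear forms, and quadratics become quadratic forms. For a quadratic form $h$ and $x\in\mathbb R^{n+1}$, write $hx\in\mathcal A$ for half the differential of $h$ at $x$. Thus $x\mapsto hx$ is the symmetric linear map associated with $h$.

*Step 1: the faces that meet $S$.* Let $\nu$ be the inner unit normal on $S$, and let $r\ge1$ be its rank. The map that sends $x\in S$ to the supporting function $\langle\nu(x),\cdot-x\rangle$ also has rank $r$. After shrinking $S$, the constant rank theorem gives a parametrization $\xi(t,s)$ of $S$ by an open box in $\mathbb R^r\times\mathbb R^{n-1-r}$, in which the supporting function $\ell=\ell(t)$ depends only on $t$.

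Write $\partial_i=\partial/\partial t_i$ and $\ell_i=\partial_i\ell$. The functions $\ell,\ell_1,\dots,\ell_r$ are linearly independent, because $\nu,\partial_1\nu,\dots,\partial_r\nu$ are. Let $L_t$ be their span, and let $\Lambda_t\subseteq\mathbb R^{n+1}$ be its annihilator. Then $\dim\Lambda_t=n-r$.

If $x\in K$ and $\ell(t)(x)=0$, then $t'\mapsto\ell(t')(x)$ has a minimum at $t$, so $x\in\Lambda_t$. Thus the face exposed by $\ell(t)$ lies in $\Lambda_t$. It contains the manifold $\xi(t,\cdot)$, which by dimension is open in $\Lambda_t\cap\{x_0=1\}$. Lemma 2(b) now gives
$$\Gamma_x(m,m')=0\qquad\text{for }x\in\Lambda_t,\ m\in L_t,\ m'\in\mathcal A. \tag{2}$$

*Step 2: differentiation of (2).* Call a quadratic form $h$ *adapted at $t$* if $hx\in\mathbb R\ell(t)$ for every $x\in\Lambda_t$. We claim that $\Gamma(\ell(t),m)$, for any $m\in\mathcal A$, and $\Gamma(\ell_i(t),\ell_j(t))$ are adapted at $t$.

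By (2), the functions
$$\Gamma_{\xi(t,s)}(\ell(t),m)\qquad\text{and}\qquad\Gamma_{\xi(t,s)}(\ell_i(t),\ell_j(t))$$
vanish identically in $(t,s)$. Differentiate them. Each term in which the derivative falls on $\ell$, $\ell_i$ or $\ell_j$ still has an argument in $L_t$, and vanishes by (2). Hence, for either form $h$ in the claim and $x=\xi(t,s)$, the linear form $hx$ vanishes on the tangent space of $S$ at $x$. It also vanishes on $x$, since $h(x)=0$. These vectors span $\ker\ell(t)$, so $hx\in\mathbb R\ell(t)$. The points $\xi(t,s)$ span $\Lambda_t$, and the claim follows.

Put $g=g(t)=\Gamma(\ell(t),\ell(t))$. Since
$$\partial_ig=2\Gamma(\ell,\ell_i),\qquad\partial_i\partial_jg=2\Gamma(\ell_i,\ell_j)+2\Gamma(\ell,\partial_i\ell_j),$$
the form $g$ and its first two derivatives are all adapted at $t$. Define a linear functional $\alpha_t$ on $\Lambda_t$ by $gx=\alpha_t(x)\ell$. If $x(t)\in\Lambda_t$ is any smooth section, differentiating this equation gives
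$$g\,\partial_ix\equiv\alpha_t(x)\,\ell_i\pmod{\mathbb R\ell}. \tag{3}$$

*Step 3: $\alpha_t\ne0$ for every $t$.* Suppose that $\alpha_t=0$. The space $\Lambda_t$ and the vectors $\partial_i\xi(t,s)$ span $\ker\ell$. By (3), $g$ maps $\ker\ell$ into $\mathbb R\ell$. The quadratic form $g$ therefore vanishes on $\ker\ell$, so $g=\ell a$ for some $a\in\mathcal A$.

Since $g\ge0$ on $K$, we have $a\ge0$ on $K$. At $x=\xi(t,s)$ we have $0=gx=\frac12a(x)\ell$, so $a(x)=0$. By uniqueness of the supporting function, $a$ is a nonnegative multiple of $\ell$. Then $g$ is a square, contrary to Lemma 2(c).

*Step 4: the kernel of $g(t)$ does not depend on $t$.* By Step 3 and (3), the range of $g$ contains $L_t$. By symmetry, its kernel $N_t$ is contained in $\Lambda_t$. Hence $N_t=\ker\alpha_t$ has dimension $n-r-1$. Since $g\Lambda_t=\mathbb R\ell$, we also obtain
$$gx\in\mathbb R\ell\quad\Longrightarrow\quad x\in\Lambda_t. \tag{4}$$

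Let $x(t)\in N_t$ be a smooth section. By (3) and (4), each $\partial_jx$ is a section of $\Lambda_t$. Differentiating $gx=0$ twice gives
$$g\,\partial_i\partial_jx=-(\partial_ig)\,\partial_jx-(\partial_jg)\,\partial_ix-(\partial_i\partial_jg)\,x\in\mathbb R\ell .$$
Now apply (3) to the section $\partial_jx$. It gives $\alpha_t(\partial_jx)\ell_i\in\mathbb R\ell$, and therefore $\partial_jx\in N_t$. A smooth family of subspaces whose sections are closed under differentiation is constant. We write $N$ for this common subspace.

Let $W\subseteq\mathcal A$ be the annihilator of $N$. It has dimension $r+2$ and contains each $L_t$ as a hyperplane. These hyperplanes are not all equal, since otherwise $S$ would lie in an affine space of dimension $n-r-1$. The span of the functions $\ell(t)$ contains every $L_t$, and so it equals $W$.

Let $x\in N$. By Step 2,
$$\Gamma(\ell(t),\ell(t'))\,x\in\mathbb R\ell(t)\cap\mathbb R\ell(t').$$
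This linear form is zero when $\ell(t)$ and $\ell(t')$ are not proportional. When they are proportional, it is a multiple of $g(t)x=0$. Thus $\Gamma(m,m')$ is a quadratic form on $\mathbb R^{n+1}/N$ for all $m,m'\in W$.

*Step 5: conclusion.* Let $x=\xi(t,s)$. The supporting function at $x$ is unique, so not every $\ell(t')$ vanishes at $x$. Hence $x\notin N$ and $L_t=\{m\in W\mid m(x)=0\}$. By (2), there is a number $\rho(x)$ such that
$$\Gamma_x(m,m')=\rho(x)\,m(x)m'(x)\qquad\text{for }m,m'\in W .$$

Let $X$ be the Zariski closure of the image of $S$ in the complex projective space of $\mathbb R^{n+1}/N$. It is irreducible, because $S$ is a connected analytic manifold. For $m,m'\in W$, the identity $m^2\,\Gamma(m',m')=m'^2\,\Gamma(m,m)$ holds on $S$, and hence on $X$. The functions $\Gamma(m,m)/m^2$, defined on the open sets $\{m\ne0\}$ that cover $X$, therefore form a single regular function. A regular function on an irreducible projective variety is constant. So $\rho$ is constant on $S$.

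It follows that $f$ divides the quadratic $\Gamma(m,m')-\rho mm'$. Since $r\geq1$, the polynomial $f$ is not affine. Thus
$$\Gamma(m,m')=\rho\,mm'+A(m,m')f\qquad\text{for }m,m'\in W,$$
where $A$ is a constant bilinear form.

Let $v$ be an extreme point of $K$, with image $\bar v$ in $\mathbb R^{n+1}/N$. Lemma 2(a) gives $\rho\,\bar v\otimes\bar v=-f(v)A$. If $\rho\ne0$, all the vectors $\bar v$ lie on one line. This is impossible, because they span a space of dimension $r+2$. Hence $\rho=0$.

Now $g=A(\ell,\ell)f$ and $g\ne0$. So $f$ has degree two and is a quadratic form in members of $W$. Finally, for $m\in W$ the variance $\Gamma(m,m)$ vanishes on $S$. By the Cauchy–Schwarz inequality, so does $\Gamma(m,m')$ for every $m'\in\mathcal A$. It is therefore a multiple of $f$. ∎

We next assemble the flat and curved parts of the boundary.

**Theorem 4.** *Given a quadratic rounding of a convex body $K$, there is an affine bijection from $K$ onto a standard body under which the following hold:*

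- *the coordinates $u$ have variance zero;*
- *the covariance matrix of $y_j$ is $(R_j(u)-|y_j|^2)A_j$, where $A_j$ is constant and positive definite;*
- *for $i\ne k$, we have $\Gamma(z_i,z_k)=-\gamma_{ik}z_iz_k$, where the constant $\gamma_{ik}$ is positive on edges of $G$ and zero otherwise;*
- *each $y_j$ is uncorrelated with $z$ and with every other $y_{j'}$.*

*In particular, $\{x\in K\mid\Gamma_x=0\}$ is the corresponding standard set.*

*Proof.* If $\mathcal N=\mathcal A$, take $B=K$ and $J=M=0$. Assume from now on that $\mathcal N\ne\mathcal A$.

*Step 1: decomposition into blocks.* Let $q_1,\dots,q_J$ be the pairwise nonproportional factors of $D$ that occur at curved regular points. Put
$$W_j=\{m\in\mathcal A\mid\Gamma(m,m')\in\mathbb Rq_j\text{ for all }m'\in\mathcal A\}.$$
This space contains $\mathcal N$. By Theorem 3, it contains the supporting functions at the curved regular points with factor $q_j$, and $q_j$ is an irreducible polynomial of degree two in its members. By Lemma 2(c), we may choose the sign so that $q_j>0$ on $\operatorname{int}K$.

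Let $z_i$, $i\in I$, be the pairwise nonproportional supporting functions at flat regular points. They divide $D$, so $I$ is finite. By Lemma 2(b), $z_i$ divides $\Gamma(z_i,m)$ for every $m$. Comparing factors gives
$$\Gamma(z_i,z_k)=-\gamma_{ik}z_iz_k\ \ (i\ne k),\qquad\Gamma(W_j,z_i)=0,\qquad\Gamma(W_j,W_{j'})=0\ \ (j\ne j'),$$
with constants $\gamma_{ik}$. Let $G$ be the graph on $I$ whose edges are the pairs with $\gamma_{ik}\ne0$. For each component $I_h$, let $Z_h$ be spanned by $\mathcal N$ and the $z_i$ with $i\in I_h$.

For $x\in\operatorname{int}K$, the form $\Gamma_x$ is an inner product on $\mathcal A/\mathcal N$. The *blocks* $W_j/\mathcal N$ and $Z_h/\mathcal N$ are pairwise orthogonal, so their sum is direct. They also span $\mathcal A/\mathcal N$. Otherwise all members of all $W_j$ and $Z_h$, and the functions $u$, would be constant along some direction, and by Lemma 3 the body $K$ would contain a line.

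We may therefore use $u$ and coordinates for the blocks as affine coordinates on $\mathbb R^n$. Each inequality in Lemma 3 involves only $u$ and one block. For $u\in\operatorname{int}B$, the fibre of $K$ is thus a Cartesian product of compact convex sets, one for each block.

*Step 2: the curved blocks are balls.* Let $y_j$ be coordinates for $W_j/\mathcal N$, and let $K_j$ be the image of $K$ under $(u,y_j)$. The polynomial $q_j$ depends only on $(u,y_j)$ and is positive on $\operatorname{int}K_j$.

A boundary point of $K_j$ over $\operatorname{int}B$ has a supporting function $m\in W_j\setminus\mathcal N$. The variance $\Gamma(m,m)$ is a positive multiple of $q_j$. By Lemma 2(b), $q_j$ vanishes at that boundary point.

Consider a line on which $u$ is constant and which meets $\operatorname{int}K_j$. On this line, $q_j$ is positive between two zeros. It is therefore strictly concave there, and nonnegative exactly on the chord of $K_j$. So the quadratic part of $q_j$ in $y_j$ is negative definite. After completing the square and changing $y_j$ accordingly,
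$$q_j=R_j(u)-|y_j|^2,$$
and the fibre of $K_j$ over $u\in\operatorname{int}B$ is the ball $\{q_j\ge0\}$. The quadratic $R_j$ is positive on $\operatorname{int}B$, and $\sqrt{R_j}$ is concave because $K_j$ is convex. The form of the covariance follows from the definition of $W_j$ and Lemma 2(c).

*Step 3: the flat blocks are simplices.* Fix a component $I_h$. Call $c\in\mathbb R^{I_h}$ a *relation* if $\sum_ic_iz_i\in\mathcal N$. For fixed $u\in\operatorname{int}B$, the polyhedron $\{z_i\ge0,\ i\in I_h\}$ is bounded. By Stiemke's theorem of the alternative, there is a strictly positive relation.

If $c$ is a relation with $c_k=0$, apply $\Gamma(z_k,\cdot)$ to $\sum_i c_iz_i$ and divide by $z_k$. This gives
$$\sum_{i\ne k}c_i\gamma_{ik}z_i=0. \tag{5}$$

Fix $k\in I_h$. Some extreme ray $c$ of the cone of nonnegative relations has $c_k>0$. Every relation supported in $\operatorname{supp}c$ is a multiple of $c$, and $\sum_ic_iz_i$ is positive on $\operatorname{int}K$. The functions $z_i$, $i\in\operatorname{supp}c$, are therefore linearly independent in $\mathcal A$. If $k'\notin\operatorname{supp}c$, then (5), applied at $k'$, gives $\gamma_{kk'}=0$. So all neighbors of $k$ lie in $\operatorname{supp}c$, and their functions $z_i$ are linearly independent.

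By (5) again, any relation that vanishes at $k$ vanishes at all neighbors of $k$. Since $I_h$ is connected, a relation with a zero entry is zero. The relations thus form a one-dimensional space. After a positive rescaling of the $z_i$, the only relation is
$$\sum_{i\in I_h}z_i=a_h(u),$$
where $a_h$ is affine and positive on $\operatorname{int}B$. We have $|I_h|\ge2$ because $z_i\notin\mathcal N$.

This relation gives $\Gamma(z_k,z_k)=\sum_{i\ne k}\gamma_{ik}z_iz_k$. Evaluate it at a point of $K$ where $z_i$ and $z_k$ are the only nonzero coordinates of the block. We find that $\gamma_{ik}\ge0$.

We have shown that $K$ agrees with a standard body over $\operatorname{int}B$. Both sets are the closures of their parts over $\operatorname{int}B$, so they are equal. The formulas for the covariance show that it vanishes exactly when (1) holds. ∎

The classification now follows.

**Theorem 5.** *For a nonempty compact set $C\subseteq\mathbb R^n$, considered in its affine hull, the following are equivalent:*

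1. *$C$ has a degree-preserving basis.*
2. *Some space of polynomials convexifies $C$.*
3. *Some space of polynomials convexifies $C$ in degree two.*
4. *$C$ has a quadratic basis.*
5. *$C$ is affinely equivalent to a standard set.*

*When these hold, a degree-preserving basis can be obtained by composing finitely many splits.*

*Proof.* Theorem 1 gives $1\Rightarrow2$ and $3\Rightarrow4$, and $2\Rightarrow3$ is immediate. For a quadratic basis, $\Gamma_x=0$ is equivalent to $\mu_x=\delta_x$, and hence to $x\in C$. So Theorem 4 gives $4\Rightarrow5$. Theorem 2 and its proof give $5\Rightarrow1$ and the last statement. ∎

**Corollary 1.** *A finite set has a quadratic basis if and only if it is affinely equivalent to the vertex set of a product of simplices.*

*Proof.* A standard set projects onto $B$, so it can be finite only if $b=0$. Its spheres are finite only if each $n_j=1$. Two nonadjacent nodes in one component of $G$ would put a segment in the set, so each component is complete. The converse is Example 1. ∎

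Corollary 1 assumes nothing about the individual weights $\mu_x(\{v\})$, not even continuity. It does bound the degree of the second moments, whereas [16] allows polynomial weights of any degree. For infinite sets, the degree bound affects the answer.

*Example 3.* Let $C=\{(u,y)\mid y^2=1-u^4\}$. Rounding $y$ to $\pm\sqrt{1-u^4}$ gives a basis in which every moment is a polynomial, since $y^2$ is simply replaced by $1-u^4$. There is no quadratic basis, because no nonzero quadratic vanishes on $C$.

## 4. Probabilistic Rounding and Exponential Families

In [13], bases for products are built by rounding the factors independently. Theorem 4 gives a converse at the level of second moments: a quadratic rounding always separates into uncorrelated blocks. The statement is simplest when no nonconstant affine function is left fixed.

**Corollary 2.** *A convex body has a quadratic rounding whose covariance matrix is nonsingular at some point if and only if it is affinely equivalent to a product of Euclidean balls and simplices.*

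*Proof.* Nonsingularity forces $b=0$ in Theorem 4. For the converse, take the product of the Poisson kernels and barycentric coordinates of Example 1. ∎

For instance, suppose that a martingale with values in $K$ can be started at every $x\in K$, and that its second moments at some fixed time are quadratic in $x$. If its covariance at that time is nonsingular for one starting point, then $K$ is such a product. The martingale may have jumps.

**Corollary 3.** *A convex body has a quadratic rounding other than $\mu_x\equiv\delta_x$ if and only if it has a split. In that case it has a nontrivial degree-preserving rounding.*

*Proof.* If the rounding is nontrivial, the standard body in Theorem 4 has at least one block. The proof of Theorem 2 exhibits a split. The converse is Lemma 1. ∎

A Markov operator on the continuous functions on $K$ that fixes affine functions defines a rounding, by the Riesz representation theorem. Conversely, a degree-preserving rounding defines such an operator, by density of the polynomials. Corollary 3 therefore settles the existence problem of [2] for all convex bodies. If $K$ is strictly convex, each boundary point is an endpoint of its chord in the direction of the split. Then $\partial K\subseteq\{q=0\}$, and we recover the conclusion of [2] that $K$ is an ellipsoid.

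In optimization one usually wants the rounded point to be extreme.

**Corollary 4.** *A convex body has a quadratic rounding concentrated on its extreme points if and only if it is affinely equivalent to a standard body for which $\sum_j\sqrt{R_j}$ is strictly concave on $B$. The concavity condition is vacuous when $b=0$. The rounding can then be chosen degree-preserving.*

*Proof.* For such a rounding, $\Gamma_x=0$ exactly at the extreme points. By Theorem 4, these form a standard set. Suppose that $\sum_j\sqrt{R_j}$ is affine on a segment of $B$. Then each $\sqrt{R_j}$ is affine there. Take $y_j$ to be $\sqrt{R_j(u)}$ times a fixed unit vector, and put all of $a_h(u)$ on a fixed node of $I_h$. This lifts the segment to a segment of extreme points, which is impossible.

Conversely, make every component of $G$ complete, which does not change the body. Suppose that a point $(u,y,z)$ of the standard set is the midpoint of two points $(u',y',z')$ and $(u'',y'',z'')$ of the body. Then
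$$\sqrt{R_j(u)}=|y_j|\le\tfrac12\big(|y_j'|+|y_j''|\big)\le\tfrac12\Big(\sqrt{R_j(u')}+\sqrt{R_j(u'')}\Big).$$
Summing over $j$ and using strict concavity gives $u'=u''=u$. The point is extreme in its fibre, and hence in the body. Theorem 2 supplies the rounding. ∎

*Example 4.* Both bodies of Example 2 satisfy Corollary 4. A solid circular cone does not. Its apex is an isolated extreme point, whereas a standard set with $b>0$ has no isolated points, and the cone is not a product of balls and simplices.

The set of $3\times3$ correlation matrices has no nontrivial quadratic rounding at all. Its boundary lies on the irreducible cubic $1+2abc-a^2-b^2-c^2=0$, while a split would put an open piece of that boundary on a quadric.

Finally, we apply Theorem 4 to rounding by exponential tilting. Let $\lambda$ be a probability measure on $\mathbb R^n$ with bounded support, not concentrated on a hyperplane. Its *natural exponential family* consists of the probability measures proportional to $e^{\langle\theta,y\rangle}\lambda(dy)$. Their means run once through the interior of $K=\operatorname{conv}(\operatorname{supp}\lambda)$ [6]. Their covariance, as a function of the mean, is the *variance function*.

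Morris [11] classified quadratic variance functions on the line. Casalis [7] classified those on $\mathbb R^n$ whose quadratic part is a multiple of $xx^{\mathsf T}$. The next result puts no restriction on the quadratic part, but it assumes bounded support.

**Theorem 6.** *A natural exponential family with bounded support and quadratic variance function is an affine image of a product of multinomial families.*

*Proof.* For $x\in\operatorname{int}K$, let $\mu_x$ be the member of the family with mean $x$. For $x\in\partial K$, take a weak limit of members whose means tend to $x$. This is a quadratic rounding, and Theorem 4 applies with $b=0$.

Let $\kappa(\theta)=\log\int e^{\langle\theta,y\rangle}\lambda(dy)$. The gradient of $\kappa$ is the mean $x$, and its Hessian is $\Gamma_x$. By the chain rule, its third derivative in the directions $m,m',m''$ is
$$\Gamma_x\big(d\Gamma(m,m')_x,\;m''\big). \tag{6}$$
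This expression must be symmetric in $m,m',m''$.

In a ball block, with covariance $qA$, expression (6) equals $q(x)A(m,m')A(dq_x,m'')$. If the block has dimension at least two, choose nonzero $m=m'$ and $m''$ with $A(m,m'')=0$. Symmetry gives $A(dq_x,m'')=0$ for all interior $x$. This is impossible, since the forms $dq_x$ span the block. Thus every ball is a segment, which we regard as a simplex.

For distinct nodes $i,j,k$ of a simplex block, expression (6) at $z_i,z_j,z_k$ equals
$$\gamma_{ij}(\gamma_{ik}+\gamma_{jk})\,z_iz_jz_k .$$
Symmetry gives $\gamma_{ij}\gamma_{jk}=\gamma_{ik}\gamma_{jk}=\gamma_{ij}\gamma_{ik}$. If two of the three constants are nonzero, all three are equal. Since the component is connected, all its constants have a common value $\gamma_h>0$. With the normalization $\sum_{i\in I_h}z_i=1$, the covariance of the block is $\gamma_h(\operatorname{diag}z-zz^{\mathsf T})$.

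The variance function and the mean $p$ of $\lambda$ determine $\kappa$, because the mean solves an ordinary differential equation along each ray in $\theta$. Hence
$$\kappa(\theta)=\sum_h\frac1{\gamma_h}\log\sum_{i\in I_h}p_ie^{\gamma_h\theta_i}.$$
The Laplace transform of a measure with bounded support is entire. In particular, $(1-p_i+p_ie^{\gamma_h\theta_i})^{1/\gamma_h}$ extends to an entire function of $\theta_i$. The base has simple complex zeros, so $1/\gamma_h$ is an integer. The blocks are therefore independent, and block $h$ is a rescaled multinomial vector with $1/\gamma_h$ trials. ∎
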